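# Deferred Multiplicative Weights: The Optimal Tradeoff Between Regret and Consistency Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency oracle reports whether a labelled sample is realizable by an unknown concept class. Its weak form returns one bit, and its strong form also returns a concept. For classes of finite Littlestone dimension and VC dimension $v$, the best known agnostic online learner attains regret $\tilde O(\sqrt T)$ with $O(T^{v+1})$ queries, while the known lower bounds are at most linear in $T$. We determine the exponent: for every fixed $v\ge2$, regret $\tilde O(\sqrt T)$ takes $\tilde\Theta(T^{v/2})$ queries. More generally, the minimax regret with $Q$ queries against an oblivious adversary is
$$\tilde\Theta\big(\sqrt T+T/Q^{1/v}\big).$$
For the strong oracle this holds at every budget. For the weak oracle it holds once $Q$ exceeds $T$ by a polylogarithmic factor, and regret is linear when $Q\le T/2$. Our algorithm, Deferred Multiplicative Weights (DMW), plays a few sampled experts and reconstructs the weights of the rest afterwards, in batches. One ingredient is a second tight bound: listing all labellings that a class induces on $n$ points takes $\Theta(n^v\log n)$ weak queries, improving on $O(n^{v+1})$.

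## 1 Introduction

A binary concept class can be learned online exactly when its Littlestone dimension is finite (Littlestone, 1988; Ben-David et al., 2009). The algorithms behind this characterisation compute dimensions of subclasses, so they need a full description of the class. A recent line of work replaces that description by a *consistency oracle*, which says whether some concept fits a given sample (Assos et al., 2023; Kozachinskiy and Steifer, 2024; Daskalakis and Golowich, 2024). When the labels come from a concept in the class, a constant number of queries per round gives a finite mistake bound (Attias et al., 2025). With arbitrary labels the oracle is harder to use, since it gives the same answer for a sample that is almost realizable and for pure noise.

**The query exponent is open.** Let $d$ be the Littlestone dimension, $v$ the VC dimension and $T$ the horizon. Assos et al. (2023) obtain regret $\tilde O(\sqrt T)$ with $T^{2^{O(d)}}$ queries. Attias et al. (2026) reduce this to $O(T^{v+1})$ one-bit queries and give upper bounds for smaller budgets. They also show that $Q=o(\sqrt T)$ queries force regret $\Omega(T/Q)$. For the one-bit oracle, $\Omega(T)$ queries are needed even in the realizable case (Attias et al., 2025). These results leave every exponent between $1$ and $v+1$ possible. In particular, they do not say whether the exponent must grow with the dimension.

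**Where the queries go.** The standard agnostic learner keeps one expert for each realizable labelling of the past. For a regret target $R$, it is enough to label a random sample of about $n=T/R$ rounds, which leaves about $n^v$ experts. Three costs remain:

- Listing the experts one point at a time takes $n^{v+1}$ queries.
- Estimating each loss separately takes about $n^2$ evaluations per expert.
- Keeping the weights current requires consulting the experts throughout the run.

To reach $n^v$ queries, a learner can afford only polylogarithmically many per expert over the whole horizon.

**Deferring the updates.** DMW updates its full population only at the ends of polylogarithmically many windows. At each window end it lists the experts by a linear-algebraic procedure and reconstructs their losses from sparse differences between them. Inside a window it runs multiplicative weights on a small sample of experts and on a shorter copy of itself. The shorter copy guarantees that no concept gets far ahead within one window, and this makes a small sample sufficient.

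**Contributions.** (1) We list all labellings of $n$ points with $O(n^v\log n)$ one-bit queries and show that this is optimal (Theorem 4). (2) We prove that DMW attains regret $O(R)$ with $\tilde O((T/R)^v)$ queries, plus $\tilde O(T)$ if the oracle returns only one bit (Theorem 6). (3) We prove a matching lower bound, which determines the tradeoff up to logarithmic factors (Theorem 7 and Corollary 8). (4) We extend the upper bound to adaptive adversaries (Proposition 9).

## 2 Background

**Classes and dimensions.** Let $H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class with VC dimension at most $v$ and Littlestone dimension at most $d$. Throughout, $2\le v\le d$ and $T\ge3$. The notation $\tilde O,\tilde\Theta$ treats $v$ and $d$ as fixed and hides powers of $\log T$. The notation $O_v$ hides constants that depend only on $v$.

A *trace* is the restriction of a concept to a finite sequence of points. We use two standard facts about traces on $n$ points.

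- There are at most $\Phi_v(n)=\sum_{i\le v}\binom ni$ traces (Sauer, 1972). For $n\ge2$ we have $\Phi_v(n)\le n^v$.
- A set of traces with pairwise Hamming distances at least $j$, where $1\le j\le n$, has size at most $e(v+1)(2en/j)^v$ (Haussler, 1995).

**Oracles and regret.** A query is a finite set of labelled points. The *weak* oracle says whether some $h\in H$ agrees with all of them. The *strong* oracle also returns such a concept, chosen by an arbitrary fixed rule, and the learner may evaluate returned concepts for free. The literature calls these the weak consistency oracle and the consistent oracle. The learner knows $T,v,d$ and has no other access to $H$.

In round $t$ the learner sees $x_t$, predicts $\hat y_t=1$ with a probability $\phi_t$ of its choice, and then sees $y_t\in\{0,1\}$. Except in Section 4.3, the sequence is fixed in advance, as in Attias et al. (2025). For a set of rounds $I$, write $h|_I$ for the trace of $h$ on $(x_t)_{t\in I}$ and $L_I(h)=\sum_{t\in I}|h(x_t)-y_t|$. We use $L_I$ for other predictors too. The expected regret is
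$$\mathbb E\Big[\sum_{t=1}^T|\phi_t-y_t|-\min_{h\in H}L_{[T]}(h)\Big].$$
Let $\mathcal R_{\rm weak}(T,Q)$ and $\mathcal R_{\rm strong}(T,Q)$ be its minimax values. The minimum is over learners that always make at most $Q$ queries. The maximum is over classes with the given dimension bounds, their oracles, and sequences.

**Multiplicative weights.** Suppose experts with predictions in $[0,1]$ start an interval $I$ with weights $\omega_r>0$. Multiplicative weights at rate $\eta$ predicts their weighted average and multiplies each weight by $e^{-\eta\cdot\text{loss}}$ after every round. If the experts have total losses $L_r$, the total loss $c$ of the algorithm satisfies (Cesa-Bianchi and Lugosi, 2006, Chapter 2)
$$\eta c\le-\ln\frac{\sum_r\omega_re^{-\eta L_r}}{\sum_r\omega_r}+\frac{\eta^2|I|}{8}.\tag{1}$$

**Realizable learning.** We use the following result as a black box.

**Theorem 1 (Assos et al., 2023).** *There is a deterministic learner with the strong oracle that makes at most $M=2^{O(d)}$ mistakes and at most $M$ queries on every realizable sequence. Its queries consist of observed examples, and it evaluates concepts only at observed points.*

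We place this learner inside a wrapper $\mathcal B$. The wrapper can be *asked* for a prediction, which leaves its state unchanged, or *fed* a labelled point. It passes a fed example to the inner learner only if the prediction on that example was wrong.

With the weak oracle, $\mathcal B$ simulates the strong one as in Attias et al. (2025). It represents each returned concept by a realizable labelling of the points fed so far. A query of the inner learner is answered by the lexicographically first such labelling that satisfies the query. A stored labelling is evaluated at a new point by one weak query: the value is $0$ if that extension is realizable, and $1$ otherwise. The value is stored if the point is fed.

**Lemma 2 (Base learner).**

1. *When fed a sequence labelled by some $h\in H$, the wrapper makes at most $M$ mistakes. With the strong oracle it makes at most $M$ queries.*
2. *Asking for a prediction, and optionally feeding that prediction back, costs at most $M$ weak queries, or no strong queries.*
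3. *The weak queries made while a sequence is being fed involve only points of that sequence.*

*Proof.* Every stored labelling stays realizable, so it is the restriction of a concept that a strong oracle could have returned. The examples passed on form a realizable sequence on which the deterministic inner learner always errs. Theorem 1 then gives the first claim. Feeding back a prediction does not change the inner learner and only extends at most $M$ stored labellings, which gives the second. The third holds by construction. ∎

## 3 Deferred Multiplicative Weights

### 3.1 Listing the Traces

Reading a trace bit by bit costs one query per point. It costs much less when the trace is close to one that is already known.

**Lemma 3 (Guided reading).** *Let $C$ be a realizable sample, $U$ a sequence of $n$ points, and $F\subseteq\{0,1\}^U$ a nonempty set of guides. One can find $z\in\{0,1\}^U$ that is jointly realizable with $C$ using at most*
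$$4+3\ln|F|+3\operatorname{dist}(z,F)\ln(n+1)$$
*weak queries, where $\operatorname{dist}$ is Hamming distance.*

*Proof.* Assume $n\ge1$. Let $\pi$ be the law of a uniform member of $F$ after each bit is flipped independently with probability $1/(n+1)$. Then
$$\pi(z)\ge (n+1)^{-\operatorname{dist}(z,F)}/(e|F|).$$

Each query consists of $C$ and a prefix of a labelling of $U$. Let $Z$ be the set of strings that extend every accepted prefix and no rejected prefix. Take the longest prefix that carries more than $2/3$ of $\pi(Z)$. If it has length $n$, query it. Otherwise query its heavier one-bit extension, which carries between $1/3$ and $2/3$ of $\pi(Z)$. Stop when a string of length $n$ is accepted.

The accepted prefixes are nested, and a rejection removes only strings that are not realizable with $C$. Hence $Z$ always contains a string realizable with $C$. Every query but the last multiplies $\pi(Z)$ by at most $2/3$, and the output $z$ stays in $Z$ throughout. The number of queries is therefore at most $1+\log_{3/2}(1/\pi(z))$. ∎

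It remains to certify that no trace has been missed. There are $\Theta(n^{v+1})$ patterns on $v+1$ points that could be tested, but the negative answers are linearly dependent.

**Theorem 4 (Listing).** *All traces of $H$ on $n\ge2$ given points can be listed deterministically with $O_v(n^v\log n)$ weak queries. For large $n$, every algorithm that does so with probability at least $2/3$, for all classes of VC dimension at most $v$, needs $\Omega_v(n^v\log n)$ weak queries.*

*Proof.* Identify $H$ with its set of traces in $\{0,1\}^n$. If $n\le v$, query every labelling. Otherwise, for $A\subseteq[n]$ of size $v+1$ and $\alpha\in\{0,1\}^A$, put
$$\chi_{A,\alpha}(z)=\prod_{i\in A}(z_i-1+\alpha_i).$$
On $\{0,1\}^n$ this polynomial is nonzero exactly when $z|_A=\alpha$. Its leading term is $\prod_{i\in A}z_i$ for every $\alpha$. So for $\alpha\ne\alpha'$, the difference $\chi_{A,\alpha}-\chi_{A,\alpha'}$ has degree at most $v$, and it is nonzero exactly when $z|_A\in\{\alpha,\alpha'\}$.

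Maintain a set $F\subseteq H$ and a linear space $V$ of multilinear polynomials of degree at most $v$ that vanish on $H$. Start with $V=\{0\}$ and with one trace in $F$, read using $n$ queries. While there are $A$ and distinct $\alpha,\alpha'\notin F|_A$ with $\chi_{A,\alpha}-\chi_{A,\alpha'}\notin V$, query both patterns.

- If neither is realizable, the difference vanishes on $H$. Add it to $V$.
- If one is realizable, extend it to a trace by Lemma 3, with guides $F$. Add this new trace to $F$.

Both $\dim V$ and $|F|$ are at most $\Phi_v(n)$, so there are at most $2\Phi_v(n)$ iterations.

At termination, $F|_A=H|_A$ for every $A$ of size $v+1$. To see this, suppose $\alpha\in H|_A\setminus F|_A$. Since $A$ is not shattered, some $\alpha'$ lies outside $H|_A$, and hence outside $F|_A$. The stopping condition gives $\chi_{A,\alpha}-\chi_{A,\alpha'}\in V$. This polynomial is nonzero on a member of $H$ with pattern $\alpha$, a contradiction.

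Now let $\bar F$ be the set of all $z$ with $z|_A\in F|_A$ for every such $A$. It contains $H$ and shatters no set of size $v+1$. Querying each of its at most $\Phi_v(n)$ members identifies $H$.

For the cost of reading, consider the traces that were at distance at least $j$ from $F$ when they were added. They are pairwise at distance at least $j$. By Haussler's bound, the distances at the times of addition sum to at most
$$\sum_{j\ge1}e(v+1)(2en/j)^v=O_v(n^v),$$
where we used $v\ge2$. Lemma 3 bounds the total cost by $O_v(n^v\log n)$.

For the lower bound, take $v+1$ disjoint copies of $[q]$, where $q=\lfloor n/(v+1)\rfloor$. Each function $f:[q]^v\to[q]$ defines the class of sets $\{i_1,\dots,i_v,f(i_1,\dots,i_v)\}$, with one element from each copy. A shattered set of size $v+1$ would have to be a member. No member contains its first $v$ elements without the last, so the VC dimension is at most $v$. There are $q^{q^v}$ such classes. For fixed coins, $Q$ binary answers identify at most $2^Q$ of them, so $2^Q\ge\frac23q^{q^v}$. ∎

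### 3.2 Reconstructing Past Losses

Once a window is over, the losses of all concepts on it can be estimated together. Put $\lambda=\lceil8v\ln T\rceil$.

**Lemma 5 (Loss table).** *Let $I\subseteq[T]$ be a set of observed rounds and let $\Delta>0$. Let $(\xi_t)_{t\in I}$ be independent and uniform on $[0,1]$, and put*
$$S=\{t\in I:\xi_t\le\lambda^2/\Delta\},\qquad u=\lambda^2(1+|I|/\Delta).$$
*Given the $\xi_t$ and the list $H|_S$, one can compute a table $\hat L:H|_S\to\mathbb R$ such that, with probability at least $1-T^{-8}$:*

1. *$|\hat L(h|_S)-L_I(h)|\le\Delta$ for every $h\in H$;*
2. *$|S|\le6u$, and the computation uses $O_v(u^v\log^3T)$ weak queries.*

*Proof sketch (full proof in Appendix A.1).* Approximate each concept by a chain of increasingly close concepts, and estimate the change in loss along each link from its own sample. Let $n=|I|/\Delta$ and ignore logarithms. There are about $\rho^{-v}$ links that change a $\rho$ fraction of the labels. Each needs $\rho n^2$ sampled rounds and changes only $\rho^2n^2$ of them. By Lemma 3, only the changes cost queries. The cost at scale $\rho\ge1/n$ is thus $\rho^{2-v}n^2\le n^v$. ∎

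### 3.3 The Algorithm

Set
$$k=\lceil6Mv\ln T\rceil,\qquad K=k^2,\qquad N=T^v,\qquad m=4K^2\lambda.$$
Fix a target $R$ with $\sqrt{kT}\le R<T$, and put $T_j=T/K^j$ and $R_j=R/k^j$. The *level-$j$ intervals* are the sets of integers in $((i-1)T_j,\,iT_j]$ for $1\le i\le K^j$. Each is the union of $K$ intervals of level $j+1$, called its *windows*. Let $J$ be the first level with $T_J\le R_J$.

An independent copy of Algorithm 1 runs on every interval of levels $0,\dots,J$. The learner follows the copy at level $0$.

A copy draws a sample $S$ of its rounds. Write $S_i$ for the part of $S$ in its first $i$ windows. Its *population* after window $i$ is $P_i=H|_{S_i}$. Each $b\in P_{i-1}$ defines an expert $e_b$ on the next window, its *continuation*. This expert starts from the state of $\mathcal B$ after being fed $b$. It asks $\mathcal B$ for a prediction in every round, and feeds that prediction back if the round belongs to $S$.

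Let $b'\in P_i$ extend $b\in P_{i-1}$. We call $b'$ *predicted* if it agrees with $e_b$ on $S_i\setminus S_{i-1}$. Equivalently, $\mathcal B$ makes no mistake in window $i$ when fed $b'$. Each $b$ has at most one predicted extension.

> **Algorithm 1: DMW on a level-$j$ interval $I$**
>
> If $j=J$, predict $0$ throughout $I$. Otherwise set $\eta=1/(2R_{j+1})$ and $\Delta=1/(\eta K)$. At the end of each round $t$, draw a uniform $\xi_t\in[0,1]$, and put $t$ in $S$ if $\xi_t\le\lambda^2/\Delta$. Give the empty trace weight $w_0=1$. For each window $I_i$, $i=1,\dots,K$:
>
> 1. **Draw** $b_1,\dots,b_m$ independently from $P_{i-1}$, with probabilities proportional to $w_{i-1}$.
> 2. **Play** multiplicative weights at rate $\eta$ on $I_i$. The experts are $e_{b_1},\dots,e_{b_m}$, with initial weight $1/m$ each, and the level-$(j+1)$ copy on $I_i$, with initial weight $2/K$. Let $a_i$ be the loss of that copy.
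> 3. **List** $P_i$ by Theorem 4. For each member, compute the state of $\mathcal B$ and whether the member is predicted.
> 4. **Reconstruct** the loss table $\hat L_i$ of $I_i$ by Lemma 5, and view it as a function on $P_i$.
> 5. **Reweight.** For each $b'\in P_i$ extending $b\in P_{i-1}$, set
> $$w_i(b')=w_{i-1}(b)\cdot\begin{cases}\exp\big(\min\{1,\ \eta(a_i-\hat L_i(b')-2\Delta)\}\big)&\text{if $b'$ is predicted,}\\ 1/(KN)&\text{otherwise.}\end{cases}$$

The weights $w_i$ do not depend on the draws in Step 1. Every member of the population is scored on the window, whether or not it was played.

### 3.4 Regret and Query Guarantees

**Theorem 6 (DMW).** *Let $\sqrt{kT}\le R<T$. There is a factor $G=O_v\big((M\log T)^{O(v)}\big)$ such that DMW has expected regret at most $3R$ within the following budgets:*

- *$G\,(T/R)^v$ queries to the strong oracle;*
- *$G\,(T/R)^v+O_v(M^5T\log^6T)$ queries to the weak oracle.*

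*If the budget runs out, the learner predicts $0$ from then on.*

*Proof sketch (full proof in Appendix A.2).* We show by induction that a level-$j$ copy has regret at most $2R_j$. The bound for the shorter copies says that no concept beats them by more than $1/\eta$ in a window. The cap in Step 5 therefore costs the comparator nothing. Because of the cap, $m$ draws estimate the growth of the total weight to within $1/K$. By (1), the learner's gain over the shorter copy then accounts for that growth.

The logarithms of the total weights telescope. Unpredicted traces add at most a $1/K$ fraction of the weight in each window, and the comparator's trace is unpredicted in at most $M$ windows.

Level $j$ has $k^{2j}$ copies, and each spends $\tilde O\big((T/R)^vk^{-jv}\big)$ queries on Steps 3 and 4. Since $v\ge2$, every level costs $\tilde O((T/R)^v)$. ∎

Taking $R=\sqrt{kT}$ gives regret $2^{O(d)}\sqrt{T\log T}$ with $\tilde O(T^{v/2})$ queries to either oracle. The exponential dependence of the regret on $d$ is unavoidable (Attias et al., 2025).

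## 4 Optimality

### 4.1 Hiding One Concept

**Theorem 7 (Lower bounds).** *For every $Q\ge1$,*
$$\mathcal R_{\rm weak}(T,Q)\ \ge\ \mathcal R_{\rm strong}(T,Q)\ \ge\ \frac{T}{11\,Q^{1/v}}-\frac v{12}.$$
*This holds for classes of Littlestone dimension at most $v$, even if the instances are known in advance. If $Q\le T/2$, then $\mathcal R_{\rm weak}(T,Q)\ge T/10$.*

*Proof sketch (full proof in Appendix B).* The labels are fair coins. The class contains all sets of fewer than $v$ points, and one hidden set that keeps each positive point with probability $\theta$. The hidden set makes $\theta T/2$ fewer mistakes in expectation than an uninformed learner. A query can reveal it only by naming $v$ of its points, which has probability at most $\theta^v$. ∎

The last assertion of Theorem 7 is due, up to constants, to Attias et al. (2025). We include a short proof for completeness.

### 4.2 The Tradeoff

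**Corollary 8 (Minimax regret).** *Fix $2\le v\le d$. For all $Q\ge1$,*
$$\mathcal R_{\rm strong}(T,Q)=\tilde\Theta\big(\sqrt T+T/Q^{1/v}\big).$$
*The same formula holds for $\mathcal R_{\rm weak}(T,Q)$ when $Q\ge C_dT\log^6T$, for a constant $C_d$. When $Q\le T/2$, we have $\mathcal R_{\rm weak}(T,Q)=\Theta(T)$. With either oracle, $\tilde\Theta(T^{v/2})$ queries are necessary and sufficient for regret $\tilde O(\sqrt T)$.*

*Proof.* For the upper bounds, take $R=\max\{\sqrt{kT},\,T(2G/Q)^{1/v}\}$. If $R\ge T$, no queries are needed. Otherwise apply Theorem 6. For the lower bounds, combine Theorem 7 with the usual $\Omega(\sqrt T)$ bound for the two constant concepts and random labels. ∎

### 4.3 Adaptive Adversaries

An adaptive adversary fixes the class and its oracle, and then chooses $(x_t,y_t)$ as a function of $\hat y_1,\dots,\hat y_{t-1}$. Such an adversary could learn which experts were drawn in Step 1. Drawing more of them removes this advantage.

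**Proposition 9 (Adaptive sequences).** *Set $\lambda=\lceil8d\ln T\rceil$ and $m=4K^2(\lambda+T)$. Against an adaptive adversary, DMW has expected regret at most $3R$ with $\tilde O((T/R)^v)$ strong queries, or with $\tilde O(T^2+(T/R)^v)$ weak queries.*

Appendix C gives the proof. The tradeoff for the strong oracle is thus the same for both kinds of adversary. For the weak oracle and $v\ge4$, so is the cost $\tilde\Theta(T^{v/2})$ of regret $\tilde O(\sqrt T)$.

## 5 Related Work

**Learning from oracles.** Hazan and Koren (2016) show that an optimisation oracle does not make online learning efficient in general. Assos et al. (2023) and Kozachinskiy and Steifer (2024) give finite mistake bounds from the strong consistency oracle. Daskalakis and Golowich (2024) introduce the weak oracle for PAC learning. Attias et al. (2025) bring it to online learning and list traces with $O(n^{v+1})$ queries. Their transductive learners only need this list, so Theorem 4 lowers their cost to $O(T^v\log T)$. The closest work is Attias et al. (2026), which studies the tradeoff determined here.

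**Growing populations and layered learners.** Building experts from a realizable learner is due to Ben-David et al. (2009). Hopkins et al. (2022) use all labellings of a random sample in the statistical setting. Gofer et al. (2013) and Mourtada and Maillard (2017) study expert sets that branch or grow.

Wang et al. (2026) rebuild the weights of a growing population from past losses at window boundaries. They telescope the logarithm of the total weight across windows and charge newcomers for the weight they add. Appendix A.2 uses this accounting, with estimated losses and a sampled population. Truncating losses against a baseline with a shorter horizon is a device of Peng and Zhang (2023), who use it to save memory.

**Counting and estimating traces.** The link between VC dimension and low-degree polynomials appears in the algebraic proofs of Sauer's lemma (Frankl and Pach, 1983; Smolensky, 1997). Theorem 4 uses it to bound the number of negative answers. Alon et al. (2016) count classes of given VC dimension, and the lower bound in Theorem 4 also follows from their count. Lemma 5 combines chaining (Dudley, 1978) with a separate sample size for each scale, as in multilevel Monte Carlo (Giles, 2008).

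## 6 Discussion and Limitations

**What determines the cost.** At accuracy $R$, a class can have about $(T/R)^v$ distinguishable concepts. In the worst case, a learner with a consistency oracle needs about that many queries, and DMW shows that online operation adds only logarithmic factors beyond the cost of making predictions. The exponent is set by the VC dimension. The Littlestone dimension affects only the factors in front. In particular, no bound of the form $f(d)\,T^{C}$ with an absolute constant $C$ suffices for regret $T^{1-c}$, for any fixed $c>0$.

**What remains open.** The tradeoff is tight up to logarithmic factors for fixed $v$ and $d$. We have not optimised the factor $G$, which is exponential in $dv$. The bounds count queries, and the computation between queries takes $T^{O(v)}$ time for fixed $d$. The lower bound does not apply to an oracle that minimises error on unrealizable samples.

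Three cases are not determined: the strong oracle when $v=1$, the weak oracle with budgets between $T/2$ and $C_dT\log^6T$, and whether the $T^2$ term in Proposition 9 is needed.

## Appendix A: Proofs for DMW

### A.1 The loss table: Lemma 5

Put $\delta=\Delta/\lambda$ and $p=\lambda/\delta$, so that $S=\{t:\xi_t\le p\}$. If $p\ge1$ or $I$ is empty, then $S=I$ and $|S|\le u$, and the table is exact without any queries. Assume otherwise. Then $\delta>\lambda$.

**Scales.** Let $s$ be the least nonnegative integer with $2^s\delta\ge|I|$. Then $s\le\log_2T$ and $3\lambda2^s\le6u$. Put $D_r=2^r\delta$ and $q_r=\min\{1,2^rp\}$. For $0\le r\le s$, define
$$A_r=\{t:\xi_t\le2^{-r}p\},\qquad B_r=\{t:\xi_t\le q_r\}.$$
Thus $A_s\subseteq\dots\subseteq A_0=S=B_0\subseteq\dots\subseteq B_s$.

**Sampling events.** We require the following for all $0\le r\le s$ and all $g,g'\in H|_I\cup\{\mathbf 0\}$, where $\mathbf 0$ is the all-zero labelling.

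- **(a)** $|A_r|\le3\lambda2^{s-r}$.
- **(b)** If $g$ and $g'$ agree on $A_r$, they differ on at most $D_r$ rounds of $I$.
- **(c)** If they differ on at most $D_{r+1}$ rounds of $I$, they differ on at most $6\lambda4^r$ rounds of $B_r$.
- **(d)** Under the same hypothesis as in (c),
$$\Big|\frac{L_{B_r}(g)-L_{B_r}(g')}{q_r}-\big(L_I(g)-L_I(g')\big)\Big|\le3\delta.$$

A binomial variable with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$. Taking $\mu=\lambda2^{s-r}$ and $\mu=2\lambda4^r$ shows that each instance of (a) and (c) fails with probability at most $e^{-\lambda}$. The set $A_r$ is sampled at rate $\lambda/D_r$, so each instance of (b) fails with probability at most $(1-\lambda/D_r)^{D_r}\le e^{-\lambda}$.

In (d) the error is zero if $q_r=1$. Otherwise it is a sum of independent centred terms, each bounded by $1/q_r\le\delta/\lambda$. Their total variance is at most $D_{r+1}/q_r=2\delta^2/\lambda$. Bernstein's inequality bounds the failure probability by $2e^{-3\lambda/2}$.

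By a union bound, all four properties hold except with probability
$$5(s+1)(T^v+1)^2e^{-\lambda}\le20\,T^{1-6v}\le T^{-8}.$$
Assume that they hold. Property (a) with $r=0$ gives $|S|\le6u$.

**Construction.** The lists $H|_{A_r}$ are restrictions of the given list. For $r=s,s-1,\dots,0$ and each $b\in H|_{A_r}$, use Lemma 3 to extend $b$ to a realizable labelling $z_{r,b}$ of $B_r$. Use a single guide. It is $\mathbf 0$ if $r=s$, and otherwise it is the restriction of $z_{r+1,\,b|_{A_{r+1}}}$ to $B_r$.

For the analysis, fix a concept $g_{r,b}$ realizing each $z_{r,b}$. Given $h\in H$, write $g_r=g_{r,\,h|_{A_r}}$ and $g_{s+1}=\mathbf 0$. Define
$$\hat L(h|_S)=L_I(\mathbf 0)+\sum_{r=0}^s\frac{L_{B_r}(g_r)-L_{B_r}(g_{r+1})}{q_r}.$$
This depends on $h$ only through $h|_S$, and it can be computed from the labellings that were read.

**Accuracy.** For $r<s$, both $g_r$ and $g_{r+1}$ agree with $h$ on $A_{r+1}$. By (b), they differ on at most $D_{r+1}$ rounds. The same bound holds for $r=s$, because $|I|\le D_s$. Likewise, $h$ and $g_0$ differ on at most $\delta$ rounds.

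Property (d) holds for all pairs, so it applies to these pairs even though they depend on the sample. Telescoping gives
$$|\hat L(h|_S)-L_I(h)|\le\delta+3\delta(s+1)\le\lambda\delta=\Delta.$$

**Queries.** By (a), scale $r$ has at most $(3\lambda2^{s-r})^v$ traces. By (c) and Lemma 3, each costs $O(\lambda4^r\log T)$ queries. Since $4^r\le2^{rv}$, the total is
$$O\big((s+1)(3\lambda2^s)^v\lambda\log T\big)=O_v(u^v\log^3T).\qquad∎$$

### A.2 Regret and queries: Theorem 6

We analyse the algorithm without the budget cutoff. We show that with probability at least $1-1/T$ it has regret at most $2R$ and stays within the budget. On that event the cutoff changes nothing. The expected regret is then at most $2R+1\le3R$.

**Parameters.** The assumption on $R$ gives $k\le R^2/T<T$. For $j<J$ we have $k^j<T/R$, and hence
$$T_j>R_j>R^2/T\ge k.\tag{2}$$
In particular, $R_J>1$ and $J=O(\log T)$. The total number of windows is at most
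$$2k^{2J}\le2k^2(T/R)^2\le2T^2.$$

**The good event.** Consider window $I_i$ of a copy at level $j<J$. Let $Z_i=\sum_{b\in P_i}w_i(b)$. For $b\in P_{i-1}$, define
$$f_i(b)=\exp\big(\min\{1,\ \eta(a_i-L_{I_i}(e_b))\}\big),\qquad \bar f_i=\sum_{b\in P_{i-1}}\frac{w_{i-1}(b)}{Z_{i-1}}f_i(b).$$
We require three events.

- **(E1)** The conclusions of Lemma 5 hold for $I_i$.
- **(E2)** For every $h\in H$, with $b=h|_{S_{i-1}}$: if $e_b$ agrees with $h$ on $S\cap I_i$, then they differ on at most $\Delta$ rounds of $I_i$.
- **(E3)** $\frac1m\sum_{r=1}^mf_i(b_r)\ge\bar f_i-1/K$.

For (E2), fix $h$. Whether $e_b$ and $h$ differ at round $t$ is determined before $\xi_t$ is drawn. The probability that more than $\Delta$ differences occur and none is sampled is therefore at most $e^{-\lambda^2}$. A union bound over the at most $T^v$ traces on $I$ bounds the failure probability by $T^{-8}$.

For (E3), condition on this copy's variables $\xi_t$ and on all coins of the copies below it. These determine $w_{i-1}$ and $f_i$, and the $b_r$ remain independent draws. Since $0\le f_i\le e$, Hoeffding's inequality bounds the failure probability by $\exp(-2m/(eK)^2)\le e^{-\lambda}$.

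All three events thus hold in every window except with probability $6T^{-6}\le1/T$. Assume from now on that they do.

**The induction.** We prove, from level $J$ upwards, that a level-$j$ copy on $I$ has loss at most $L_I(h)+2R_j$ for every $h\in H$. At level $J$ this holds because $|I|\le T_J+1\le2R_J$. Fix a copy at level $j<J$, and let $c_i$ be its loss on window $I_i$.

**One window.** Suppose $b'$ is the predicted extension of $b$, and choose $h$ with trace $b'$. By (E2) and (E1),
$$L_{I_i}(e_b)\le L_{I_i}(h)+\Delta\le\hat L_i(b')+2\Delta.$$
Hence $w_i(b')\le w_{i-1}(b)f_i(b)$. There are at most $N$ other extensions of $b$, and together they receive weight at most $w_{i-1}(b)/K$. Therefore
$$Z_i/Z_{i-1}\le\bar f_i+1/K.\tag{3}$$
Apply (1) to Step 2, and then use (E3) and (3):
$$\eta(a_i-c_i)\ \ge\ \ln\frac{\frac2K+\frac1m\sum_rf_i(b_r)}{1+\frac2K}-\frac{\eta^2|I_i|}8\ \ge\ \ln\frac{Z_i}{Z_{i-1}}-\frac2K-\frac{\eta^2|I_i|}8.$$
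Since $Z_0=1$, summing over the windows gives
$$\eta\sum_{i=1}^K(a_i-c_i)\ge\ln Z_K-2-\frac{\eta^2|I|}8.\tag{4}$$

**The comparator's weight.** Fix $h\in H$ and put $\gamma_i=\eta(a_i-L_{I_i}(h))$. The induction hypothesis gives $\gamma_i\le2\eta R_{j+1}=1$.

If $h|_{S_i}$ is predicted, then by (E1) the logarithm of its weight changes in Step 5 by at least
$$\min\{1,\gamma_i-3\eta\Delta\}=\gamma_i-3/K.$$
Otherwise it changes by $-\ln(KN)\ge\gamma_i-1-\ln(KN)$. Each window of the second kind contains a mistake of $\mathcal B$ on the sequence $h|_S$. By Lemma 2 there are at most $M$ such windows. Consequently,
$$\ln Z_K\ge\ln w_K(h|_S)\ge\sum_{i=1}^K\gamma_i-3-M\big(1+\ln(KN)\big).\tag{5}$$
Combining (4) and (5), the losses $a_i$ cancel:
$$\sum_{i=1}^Kc_i-L_I(h)\le\frac{5+M(1+\ln(KN))}{\eta}+\frac{\eta|I|}8.$$

Since $k<T$ and $v\ge2$, we have $\ln(KN)\le2v\ln T$. The numerator is therefore at most $5Mv\ln T\le5k/6$. Also $\eta=k/(2R_j)$ and $|I|\le2T_j$. Using $T_j/R_j^2=T/R^2$, the regret is at most
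$$\frac53R_j+\frac{kT}{8R^2}R_j\le2R_j.$$
This completes the induction.

**Counting queries.** Put $\nu_j=T_j/R_j=(T/R)k^{-j}$, which exceeds $1$ for $j<J$. A level-$j$ copy has $\Delta=2R_j/k^3$. By (2), each of its windows satisfies
$$\frac{|I_i|}\Delta\le\Big(\frac{T_j}{k^2}+1\Big)\frac{k^3}{2R_j}\le k^2\nu_j.$$
The parameter $u$ of Lemma 5 is thus at most $2\lambda^2k^2\nu_j$, and (E1) gives $|S|\le12\lambda^2k^4\nu_j$.

Theorem 4 and Lemma 5 bound the cost of listing and reconstruction. With the strong oracle, updating the states of $\mathcal B$ from those of the previous window costs at most $M|P_i|$ further queries. With the weak oracle it costs none: by Lemma 2, every query concerns $S_i$ and can be answered from the list $P_i$.

Steps 3 and 4 therefore cost at most $G'\nu_j^v$ per window, where $G'=O_v\big((M\log T)^{O(v)}\big)$. This also covers the initial state of $\mathcal B$. Over all windows, the cost is at most
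$$\sum_{j<J}k^{2j+2}\,G'\,(T/R)^vk^{-jv}\le JKG'\,(T/R)^v.$$
Take $G=JKG'$.

Finally, Step 2 evaluates $m$ continuations at each of $J$ levels in each round. By Lemma 2, this costs no strong queries, or at most $TJmM=O_v(M^5T\log^6T)$ weak queries. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The hidden concept

The strong oracle simulates the weak one, so it suffices to treat the strong oracle.

**The instance.** Let $\mathcal X=[T]$, $x_t=t$ and $\theta=(12Q)^{-1/v}$. Draw independent fair bits $y_t$ and independent Bernoulli$(\theta)$ bits $z_t$. Put $E=\{t:y_t=z_t=1\}$. Let $H_0$ consist of the indicators of sets of size less than $v$, and let $H_E=H_0\cup\{\mathbf 1_E\}$.

A learner who knows $H_E$ makes at most $v$ mistakes on realizable sequences. It predicts $1$ only on points already seen to be positive, and switches to $\mathbf 1_E$ after seeing $v$ of them. So both dimensions of $H_E$ are at most $v$.

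On a noncontradictory query with fewer than $v$ distinct positive points, the oracle returns the indicator of those points. On any other query it returns $\mathbf 1_E$ if that concept is consistent, and reports failure otherwise.

**Regret as a nonnegative sum.** Condition on $E$, the earlier labels and the learner's coins, which together determine $\hat y_t$. If $t\in E$, then $y_t=1$. If $t\notin E$, then $y_t=1$ with probability $(1-\theta)/(2-\theta)$. The expected regret against $\mathbf 1_E$ is therefore $\mathbb E\sum_t\psi_t(\hat y_t)$, where
$$\psi_t(0)=\mathbf 1[t\in E],\qquad\psi_t(1)=\frac\theta{2-\theta}\,\mathbf 1[t\notin E].$$
Both quantities are nonnegative, have mean $\theta/2$, and are at most $z_t+\theta$.

**Coupling.** Run the learner with the same labels and coins on $H_0$, whose oracle reports failure on every query with at least $v$ distinct positive points. Its prediction $\hat y_t^0$ in this run is independent of $(y_t,z_t)$. Hence $\mathbb E\sum_t\psi_t(\hat y_t^0)=\theta T/2$.

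From each query of this run that has at least $v$ distinct positive points, select the first $v$. This gives at most $Q$ sets, all independent of $z$. Let $\mathcal D$ be the event that $z$ is identically $1$ on one of them. Outside $\mathcal D$ the two runs coincide. A union bound gives
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_t(z_t+\theta)\Big]\le Q\theta^v(v+2\theta T)=\frac{v+2\theta T}{12}.$$
Since $\psi_t\ge0$, the expected regret is at least
$$\mathbb E\Big[\mathbf 1_{\mathcal D^c}\sum_t\psi_t(\hat y^0_t)\Big]\ge\frac{\theta T}2-\frac{v+2\theta T}{12}=\frac{\theta T}3-\frac v{12}.$$
Some fixed choice of $(y,z)$ attains this bound. The first claim of Theorem 7 follows because $3\cdot12^{1/v}<11$. ∎

### B.2 One-bit answers

Let $H=\{h\}$, where $h$ is uniform on $\{0,1\}^{[T]}$, and let $x_t=t$ and $y_t=h(t)$. Fix the learner's coins. The oracle's answers, padded to $Q$ bits, and the set of mistaken rounds together determine $h$.

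Let $\mu$ be the expected number of mistakes and $h_2$ the binary entropy function. Subadditivity and concavity of entropy give $T\le Q+T\,h_2(\mu/T)$. If $Q\le T/2$, then $h_2(\mu/T)\ge1/2>h_2(1/10)$, so $\mu\ge T/10$. The comparator has no loss, and averaging over the coins completes the proof. ∎

## Appendix C: Proof of Proposition 9

Fix the adversary's coins. The argument in Appendix A.2 is deterministic once (E1)–(E3) hold, and it remains valid for the larger $\lambda$. Only the failure probabilities of these events need new proofs.

**Events (E1) and (E2).** Ben-David et al. (2009) construct at most $\Phi_d(T)\le T^d$ deterministic predictors, each of whose outputs at round $t$ depends only on $x_1,\dots,x_t$. For every sequence and every $h\in H$, one of them outputs $h(x_t)$ in every round. We take the union bounds over these predictors in place of the traces. They are used only in the analysis.

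Fix two such predictors, allowing also the constant $\mathbf 0$. Their outputs at round $t$ and the label $y_t$ are determined before $\xi_t$ is drawn. Successive differences between them are therefore sampled independently, which gives the bound for (b) in Appendix A.1.

For (c) and (d), discard all differences after the first $\lfloor D_{r+1}\rfloor$. This changes nothing when the hypothesis of those properties holds. The count in (c) is then dominated by a binomial variable with mean at most $2\lambda4^r$. The error in (d) is a martingale with the same bounds on increments and total conditional variance as before. Freedman's (1975) martingale form of Bernstein's inequality gives the same tail bound.

Property (a) does not involve the examples. The proof of (E2) already uses only that each difference is determined before $\xi_t$ is drawn. We apply it to each predictor whose labelling of $S_{i-1}$ lies in $P_{i-1}$. With $\lambda=\lceil8d\ln T\rceil$, each of (E1) and (E2) fails with probability at most $T^{-8}$.

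**Event (E3).** Condition on the history before Step 1 of the window, on this copy's variables $\xi_t$ in the window, and on all coins of the copies below it. Each of the at most $2^T$ strings of predicted labels on the window determines its examples, and hence a function $f_i$. This family of functions does not depend on $b_1,\dots,b_m$. Hoeffding's inequality and a union bound over the family give failure probability at most
$$2^T\exp\big(-2m/(eK)^2\big)\le e^{-\lambda}.$$

**Queries.** The larger $\lambda$ changes $G$ by a factor that depends only on $d$. The larger $m$ affects only Step 2, which costs no strong queries, or $TJmM=\tilde O(T^2)$ weak queries. ∎
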